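\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{arrangement}[proposition]{Arrangement}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\VC}[1]{\mathrm{VCdim}(\mathrm{1NN}(#1))}

\begin{document}
\title{A Short Proof of the Planar Lower Bound for the\\ VC Dimension of 1NN Prototype Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Vapnik-Chervonenkis (VC) dimension of a nearest-neighbour (1NN) classifier depends on how many prototypes it may store. Gunn and Kuncheva proved that $m\geq4$ prototypes in the plane give VC dimension at least $2m+1$, by a case analysis of the labellings of a regular polygon with two interior points. We give a one-page proof with no cases. Up to an exchange of the two labels, every labelling is obtained by slightly moving one fixed set of prototypes, and the motion is found by solving one linear equation. The same idea improves their lower bound in $\mathbb{R}^d$ from $dm+2-d$ to $d(m-1)+\min\{m-1,d+1\}$. For completeness, we also recover their upper bounds by a standard count.
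\end{abstract}

\section{Introduction}
\label{introduction}

The VC dimension measures how freely a family of classifiers can label data, and governs the amount of data needed to learn from that family \citep[ch.~6]{Shais}. A finite set is \emph{shattered} by the family if each of its two-class labellings is produced by some member. The VC dimension is the greatest size of a shattered set.

A nearest-neighbour (1NN) classifier stores labelled points, called prototypes, and gives each query the label of the closest one. \citet{GK} gave lower and upper bounds for the VC dimension of such classifiers with $m$ prototypes. Most of these are deduced from earlier literature. Their principal new theorem is that, in the plane, $m\geq4$ prototypes can shatter $2m+1$ points. This is one more than is possible with the convex polygons formed by surrounding one prototype with $m-1$ others.

Our main contribution is a much shorter proof of that theorem, for the whole range $m\geq4$ (Proposition~\ref{plane}). We choose the prototypes first, and then put the sample points on their decision boundary, two on each of $m$ edges. It remains only to check that the $m$ edges can be moved independently. The complete proof is Appendix~\ref{planeproof}, which quotes no earlier result.

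Section~\ref{framework} fixes notation and section~\ref{lit} describes earlier work. Section~\ref{lower2d} treats the plane. Sections~\ref{lowerdd} and~\ref{upper}, on which the planar proof does not depend, recover or improve the other general bounds of Gunn and Kuncheva. We compare the two planar proofs in section~\ref{discussion} and collect the bounds in section~\ref{conclusions}.

\section{1NN classifiers and their VC dimension}
\label{framework}

Following \citet{GK}, we write $\mathrm{1NN}(d,m)$ for the family of classifiers on $\mathbb{R}^d$ given by the Euclidean nearest-neighbour rule with $m$ prototypes, whose positions and labels are arbitrary. We call the labels \emph{black} and \emph{white}. Ties go to the prototype of lowest index. Our lower bounds do not depend on this convention, since the classifiers which realise our labellings have no tie between colours at any sample point.

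Exchanging the colours of all the prototypes exchanges the colours of all classified points. To show that a set containing the origin is shattered, it is therefore enough to realise the labellings in which the origin is white.

The \emph{bisector} of distinct points $p,q$ is the hyperplane of points equidistant from them. It is the unique hyperplane in which $q$ is the reflection of $p$.

\section{Related Work}
\label{lit}

The earliest relevant lower bounds concern classifiers whose decision boundary is a convex polytope with $N$ facets, with either label inside. \citet{Takacs} found their VC dimension in the plane to be $2N+2$, and \citet{TakacsPataki} obtained the lower bound $dN+2$ in $\mathbb{R}^d$. \citet{GK} observed that such a classifier is a 1NN classifier with $N+1$ prototypes, namely an interior point and its reflections in the facets. This gives the lower bound $dm+2-d$, which they raised to $2m+1$ for $d=2$ by a separate argument. That argument is the only previous proof of the planar bound known to us. We borrow their use of reflections. We also borrow the device of gaining one point by exchanging colours, which is the r\^ole of the centre point in Tak\'acs' arrangement.

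Gunn and Kuncheva took their upper bounds from shatter coefficient estimates of \citet{Devroye96}. Recently \citet{Anthony26}, counting the outcomes of distance comparisons as in \citet{Inaba94}, proved the upper bound $O(dm\log m)$. Using a theorem of \citet{Csikos19}, he showed that this order is correct for $d\geq4$. His matching lower bound does not apply in the plane.

Two more of our ingredients have a history. Shattering points on a decision boundary by small changes of the parameters is the \emph{local shattering} of \citet{Erlich97}, who corrected a theorem of \citet{Lee95}. Recovering the sites of a Voronoi diagram from its edges, using their mirror symmetry, is familiar in computational geometry \citep[see e.g.][]{Ash85,Schoenberg03,Biedl13}. What we add is an explicit set of prototypes for which these two ideas give the required bound.

\section{Lower bound -- two dimensions}
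\label{lower2d}

Suppose that two sample points lie on an edge of the decision boundary. By shifting or tilting that edge slightly, we can give them any of the four possible labellings. If $m$ edges can be moved independently, we can thus label $2m$ points at will, and the exchange of colours supplies one more point.

We put a white prototype $a$ at the origin, $m-2$ black prototypes on the unit circle, and a second white prototype $c$ outside the circle, adjacent to two of the black ones (Figure~\ref{fig}). This gives $m$ boundary edges. After these edges have been moved, any position for $a$ determines the black prototypes by reflection. Reflecting again gives two candidate positions for $c$. The condition that they agree is a linear equation for $a$, and it has a unique solution. Appendix~\ref{planeproof} turns this outline into a proof of the following result.

\begin{proposition}[Gunn and Kuncheva]
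\label{plane}
For $m\geq4$,
\begin{equation}
\VC{2,m}\geq 2m+1.
\end{equation}
\end{proposition}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=2]
\draw[dashed,gray] (-.707,-.707)--(0,0)--(1,0)--(2,2)--(0,1)--(0,0);
\draw (.5,-.25)--(.5,.25) (-.25,.5)--(.25,.5) (-.177,-.530)--(-.530,-.177)
      (1.724,.888)--(1.276,1.112) (.888,1.724)--(1.112,1.276);
\foreach \x/\y in {1/0,0/1,-.707/-.707} \fill (\x,\y) circle (.06);
\foreach \x/\y in {0/0,2/2} \draw[fill=white] (\x,\y) circle (.06);
\foreach \x/\y in {0/0,.5/.1,.5/-.1,.1/.5,-.1/.5,-.283/-.424,-.424/-.283,
  1.589/.955,1.411/1.045,.955/1.589,1.045/1.411} \node at (\x,\y) {\scriptsize$\ast$};
\node at (-.18,.06) {$a$}; \node at (2.16,2) {$c$};
\node at (1.2,0) {$b_1$}; \node at (-.2,1) {$b_2$}; \node at (-.9,-.707) {$b_3$};
\end{tikzpicture}
\caption{Five prototypes (circles) and eleven sample points (asterisks, one of them at $a$). The dashed segments are the links of Arrangement~\ref{arr}. The solid segments are parts of their bisectors, and lie on the decision boundary.}
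\label{fig}
\end{figure}

\begin{remark}
The restriction on $m$ is necessary: \citet{GK} note that $\VC{2,3}=6$.
\end{remark}

\section{Lower bound -- higher dimensions}
\label{lowerdd}

In $\mathbb{R}^d$ we make $c$ adjacent to as many as $d$ black prototypes. A rank computation then takes the place of the linear equation.

\begin{proposition}
\label{space}
For $d\geq2$ and $m\geq3$,
\begin{equation}
\VC{d,m}\geq d(m-1)+\min\{m-1,\,d+1\}.
\end{equation}
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{spaceproof}.
\end{proof}

\begin{remark}
This equals the bound $dm+2-d$ of Gunn and Kuncheva when $m=3$, exceeds it for every $m\geq4$, and equals $dm+1$ once $m\geq d+2$. For $d\geq4$ and large $m$, the lower bound of order $dm\log m$ in \citet{Anthony26} is stronger.
\end{remark}

\section{Upper bounds}
\label{upper}

The upper bounds of Gunn and Kuncheva follow, in all dimensions at once, from a linearised form of the count used by \citet{Inaba94} and \citet{Anthony26}. We claim no novelty for this method. Below, logarithms are natural, and $W_{-1}$ is the inverse of $w\mapsto we^w$ on $w\leq-1$.

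\begin{proposition}[Gunn and Kuncheva]
\label{upperprop}
Let $m\geq3$. Put $q=9(m-2)$ if $d=2$, and $q=(d+1)m(m-1)/2$ if $d\geq3$. With $q'=q/\log2$ and $u=m/q'+\log q'-1$,
\begin{equation}
\VC{d,m}\leq -q'\,W_{-1}\!\left(-2^{-m/q}/q'\right)<q'\left(1+u+\sqrt{2u}\right).
\end{equation}
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{upperproof}.
\end{proof}

\section{Discussion of the planar proof}
\label{discussion}

The original proof of Proposition~\ref{plane} starts from the sample, a regular $(2m-1)$-gon with two points near its centre. When these two points have the same label, it appeals to Tak\'acs' polygon construction. Otherwise it isolates one of them, with one or two vertices, in a strip. Three lemmas on diagonals, including a trigonometric estimate of the width of the strip, prepare this construction, and a further division into cases shows that the remaining prototypes suffice. Our proof needs none of these steps. The labelling decides only the direction in which each of $2m$ points is displaced, and the calculations are the same for every labelling and every $m$.

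The construction also suggests why the gain begins at $m=4$. The polygon construction has $m-1$ edges, and its interior prototype can be moved without changing them, so two of the $2m$ coordinates are wasted. We spend those coordinates on an $m$th edge, by closing a cycle of adjacent prototypes. The colours alternate around the cycle, so it needs four prototypes. Their shape matters: if they formed a square, the two coefficients in (\ref{lambdas}) below would be equal.

\section{Conclusions}
\label{conclusions}

Table~\ref{tab} lists the bounds proved here. The planar bound $2m+1$ needs only arbitrarily small motions of one set of prototypes, together with an exchange of colours. The same is true of the bound $dm+1$ for $m\geq d+2$. Our method uses a separate coordinate for each sample point except one, so it cannot go further. In particular, it does not decide whether the growth in $m$ is linear in dimensions two and three.

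\begin{table}[htb]
\caption{Bounds for the VC dimension with $m$ prototypes in $\mathbb{R}^d$. The quantities $q$ and $q'$ are those of Proposition~\ref{upperprop}.}
\label{tab}
\centering
\begin{tabular}{ccc}
Bound&Range&Value\\
\hline
Lower&$d=2$, $m\geq4$&$2m+1$\\
Lower&$d\geq2$, $m\geq3$&$d(m-1)+\min\{m-1,d+1\}$\\
Upper&$d\geq2$, $m\geq3$&$-q'W_{-1}(-2^{-m/q}/q')$
\end{tabular}
\end{table}

\appendix
\section{Proof of Proposition \ref{plane}}
\label{planeproof}

\begin{arrangement}
\label{arr}
(Figure~\ref{fig}.) Let $m\geq4$. The white prototypes are $a=(0,0)$ and $c=(2,2)$. The black prototypes are $b_1=(1,0)$, $b_2=(0,1)$, and any $m-4$ distinct unit vectors $b_3,\dots,b_{m-2}$ with both coordinates negative. The $m$ pairs
\[
ab_1,\ \dots,\ ab_{m-2},\quad cb_1,\ cb_2
\]
are called \emph{links}. Each link has one end of each colour.
\end{arrangement}

We first check that the links are edges of the graph of \citet{Gabriel69}, which means the following.

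\begin{lemma}
\label{mid}
The midpoint of each link is strictly closer to the ends of that link than to any other prototype.
\end{lemma}
\begin{proof}
For a link $pq$ and another prototype $z$, we need $(z-p)\cdot(z-q)>0$, since this product equals $|z-\frac{p+q}2|^2-|\frac{p-q}2|^2$. For $ab_j$ the product is $|z|^2-z\cdot b_j$, which is positive because $|z|\geq|b_j|$ and $z\neq b_j$. For $cb_j$ it is $|z|^2-z\cdot(c+b_j)+2$. This is $1$ when $z$ is the other of $b_1,b_2$, and at least $2$ for the remaining $z$, which have no positive coordinate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{plane}]
On the bisector of each link choose two distinct points, so near the midpoint that they share the property in Lemma~\ref{mid}. With the origin, these are $2m+1$ distinct sample points. Fix a labelling of them. By exchanging colours, we may suppose that the origin is to be white.

\emph{Moving the bisectors.} Let $x$ be a sample point of the link $pq$, where $p$ denotes the end having the colour required of $x$. For small $\varepsilon\geq0$, put
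\[
x'=x+\varepsilon(q-p).
\]
For each link, draw the line through its two points $x'$. Let $R_j$ be the reflection in the line drawn for $ab_j$, and $S_j$ the reflection in the line drawn for $cb_j$. These maps depend continuously on $\varepsilon$, and at $\varepsilon=0$ they are the reflections in the original bisectors.

\emph{Moving the prototypes.} Identify the plane with $\mathbb{C}$. A product of two reflections is an orientation-preserving isometry, so
\[
S_jR_j(z)=\lambda_jz+\mu_j\qquad(j=1,2),
\]
with coefficients continuous in $\varepsilon$. At $\varepsilon=0$ both maps send $a=0$ to $c$, so $\mu_1=\mu_2$. Moreover, $S_jR_j$ then rotates through twice the angle from the normal $b_j-a$ to the normal $c-b_j$. That angle is $\arctan2$ for $j=1$ and $-\arctan2$ for $j=2$, so
\begin{equation}
\label{lambdas}
\lambda_1=\frac{-3+4i}5\neq\frac{-3-4i}5=\lambda_2\qquad\text{at }\varepsilon=0.
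\end{equation}
For small $\varepsilon$, the equation $S_1R_1(z)=S_2R_2(z)$ therefore has the solution $a'=(\mu_2-\mu_1)/(\lambda_1-\lambda_2)$, which tends to $a$ as $\varepsilon\to0$. Take as new prototypes, with the old colours,
\[
a',\qquad b_j'=R_j(a')\quad(1\leq j\leq m-2),\qquad c'=S_1(b_1')=S_2(b_2').
\]
Each tends to its old position as $\varepsilon\to0$. By construction, the line drawn for each link $pq$ is the bisector of $p'$ and $q'$.

\emph{Reading off the labels.} Take $\varepsilon>0$ sufficiently small. The prototype nearest the origin is then $a'$, which is white. Let $x,p,q$ be as in the first step. By continuity, $p'$ and $q'$ are still closer to $x$ than all other prototypes. The function $y\mapsto|y-q'|^2-|y-p'|^2$ is affine with gradient $-2(q'-p')$, and it vanishes at $x'$. Hence
\[
|x-q'|^2-|x-p'|^2=2\varepsilon\,(q-p)\cdot(q'-p')>0,
\]
because the scalar product tends to $|q-p|^2$. So $x$ receives the colour of $p$, as required.
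\end{proof}

\section{Proof of Proposition \ref{space}}
\label{spaceproof}

Write $e_1,\dots,e_d$ for the standard basis of $\mathbb{R}^d$.

\begin{proof}[Proof for $m\geq4$]
Put $k=\min\{d,m-2\}\geq2$. Take white prototypes $a=0$ and $c=2(e_1+\dots+e_k)$. Take black prototypes $b_j=e_j$ for $j\leq k$, and distinct unit vectors $b_{k+1},\dots,b_{m-2}$ with all coordinates negative. The links are all the pairs $ab_j$, and the pairs $cb_j$ with $j\leq k$. Lemma~\ref{mid} holds by the same calculation: for $cb_j$, the product is $1$ at each of the other points $b_1,\dots,b_k$, and at least $2$ at the remaining prototypes.

On the bisector of each link $pq$, choose $d$ affinely independent points $x$ which share the property in Lemma~\ref{mid}. Keeping these points fixed, regard each
\[
F_x=|x-p|^2-|x-q|^2
\]
as a function of all $dm$ prototype coordinates. At the initial position, every $F_x$ vanishes. Near that position the origin stays white, and the sign of $F_x$ decides the colour of $x$.

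Let $r$ be the rank of the gradients of the $F_x$ at the initial position, and retain $r$ points with independent gradients. By the inverse function theorem, the corresponding functions take all $2^r$ patterns of non-zero signs in every neighbourhood of that position. These points and the origin are therefore shattered. It suffices to prove that $r\geq dm-(d-k)$.

Consider velocities $\dot p$ of the prototypes for which every $F_x$ has derivative zero, so that $(x-p)\cdot\dot p=(x-q)\cdot\dot q$. Let $L_{pq}$ be the linear reflection with normal $q-p$. Then $x-q=L_{pq}(x-p)$, and the $d$ vectors $x-p$ belonging to the link form a basis. Hence $\dot q=L_{pq}\dot p$ on every link. All the velocities are thus determined by $v=\dot a$, and
\begin{equation}
\label{cycle}
\dot c=L_{cb_j}L_{ab_j}v\qquad(1\leq j\leq k).
\end{equation}
We claim that $v_1=\dots=v_k=0$. If $k=2$, projecting (\ref{cycle}) onto the first two coordinates gives $(\lambda_1-\lambda_2)(v_1+iv_2)=0$, and (\ref{lambdas}) proves the claim. If $k\geq3$, write out (\ref{cycle}) as
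\[
v-\dot c=t_jc+(2v_j-t_j)e_j,\qquad\text{where}\quad(4k-3)t_j=2(v\cdot c-3v_j).
\]
The vector $c$ and any two of $e_1,\dots,e_k$ are linearly independent. So the $t_j$ have a common value $t$, and $v_j=t/2$ for all $j\leq k$. Then $v\cdot c=kt$ and $(4k-3)t=(2k-3)t$, which forces $t=0$ and proves the claim.

The common kernel of the gradients therefore has dimension at most $d-k$, as required.
\end{proof}

Three prototypes admit no cycle of links, so for $m=3$ we extend the pentagon arrangement of \citet{Takacs} instead.

\begin{proof}[Proof for $m=3$]
Take the origin, the vertices of a regular pentagon centred there in the plane of $e_1,e_2$, and the points $\pm e_j$ for $3\leq j\leq d$. Label these $2d+2$ points, with the origin white. We find vectors $v,w$ such that $\max\{v\cdot x,w\cdot x\}$ is greater than $1$ at black points and less than $1$ at white points.

The black vertices of the pentagon are a union of two runs, possibly empty, each of at most three consecutive vertices. A line strictly separates any such run from the centre and the other vertices. The two lines supply the first two coordinates of $v$ and $w$. For $j\geq3$, set $v_j=2$ if $e_j$ is black, set $w_j=-2$ if $-e_j$ is black, and let these coordinates be zero otherwise. All the required inequalities now hold strictly, so after a small perturbation $v$ and $w$ are distinct and non-zero.

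A point $x$ is closer to $2v/|v|^2$ than to the origin exactly when $v\cdot x>1$. Hence a white prototype at the origin and black prototypes at $2v/|v|^2$ and $2w/|w|^2$ realise the labelling.
\end{proof}

\section{Proof of Proposition \ref{upperprop}}
\label{upperproof}

We use Sauer's lemma for homogeneous half-spaces \citep[Lemma~6.10 and Theorem~9.2]{Shais}: if $y_1,\dots,y_N\in\mathbb{R}^D$ and $N>D+1$, then the set $\{s:\theta\cdot y_s\leq0\}$ takes at most $(eN/D)^D$ values as $\theta$ ranges over $\mathbb{R}^D$.

\begin{proof}
Suppose that $n$ points are shattered. By Proposition~\ref{space}, we may assume $n\geq\max\{m,d+1\}$. For prototypes $p_1,\dots,p_m$, the functions $f_j(x)=|x-p_j|^2-|x-p_m|^2$ are affine and $f_m=0$, so together they have $D=(d+1)(m-1)$ coefficients. The labelling is determined by the $m$ colours and the $N=n\binom m2\geq3D/2$ tests $f_j(x)-f_l(x)\leq0$, where $x$ is a sample point and $j<l$. Each test is linear in the coefficients, and $eN/D=emn/(2d+2)\leq mn/2$. Therefore
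\[
2^n\leq2^m(mn/2)^D\leq2^mn^q.
\]
The last inequality holds for $m\geq4$ because $q\geq2D$ and $mn/2\leq n^2$. It holds for $m=3$ because $q=3D/2$ and $3n/2\leq n^{3/2}$.

Taking logarithms shows that $s=n/q'$ satisfies $s-\log s\leq1+u$, where $u>0$ since $q'>e$. The function $s-\log s$ is increasing for $s\geq1$, and there takes the value $1+u$ at
\[
s_0=-W_{-1}(-e^{-1-u})=-W_{-1}(-2^{-m/q}/q').
\]
So $n\leq q's_0$, which is the first bound. Finally, $s_1=1+\sqrt{2u}+u$ is less than $e^{\sqrt{2u}}$, so $s_1-\log s_1>1+u$. Hence $s_0<s_1$, an inequality due to \citet{Chatz13}, and this is the second bound.
\end{proof}

\end{document}
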